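\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Prob}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hS}{\hat{S}}

\title{Distributed Coordinate Descent via a Smooth Minorant:\\
A Short Proof of the Rate of Hydra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short, self-contained proof of the complexity theorem of
Richt\'arik and Tak\'a\v{c} for Hydra, their distributed coordinate descent method. The
assumptions, stepsize and constants are unchanged. We observe that each iteration is a plain
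gradient step, on the sampled coordinates, for a smooth function lying below the objective.
The classical argument for smooth functions handles this minorant, and the nonsmooth
remainder vanishes in every coordinate that is updated. The same proof covers longer steps
and nonuniform samplings.
\end{abstract}

\section{Introduction}

Randomized coordinate descent is easy to analyze when the objective is smooth and strongly
convex. A step gains a multiple of the squared norm of the gradient, and another multiple of
that quantity bounds the optimality gap. This argument goes back to \citet{Polyak}; versions
for coordinate methods appear in \citet{Nes12}, \citet{NSync} and \citet{KNS}.

Many learning problems also contain a nonsmooth separable regularizer. Complexity bounds for
such problems were obtained for serial methods by \citet{UCDC} and \citet{LuXiao}, and for
parallel methods by \citet{PCDM}, \citet{TTR} and \citet{SV}. Hydra \citep{Hydra} is designed
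for data spread over the nodes of a cluster. Later work on that setting includes
\citep{Hydra2,MRT,QR}.

These analyses, however, give up the smooth argument once the regularizer is present. The
proof for Hydra establishes two lemmas on the sampling and then defers to the proof of
Theorem~20 in \citep{PCDM}. There a nonsmooth upper model is compared with a proximal
envelope of the objective, and the envelope is estimated along a segment leading to the
solution. Other approaches add a distance term to the optimality gap, or introduce a proximal
substitute for the norm of the gradient.

\textbf{Contribution.} We show that the smooth argument is enough. We prove the main theorem
of \citet[Theorem~5]{Hydra} in full, including the validity of its stepsize. The only outside
facts we use are the first-order optimality condition for a convex problem in one variable
and Markov's inequality.

\textbf{The main insight.} In each coordinate, replace the regularizer by its supporting
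parabola at the point to which that coordinate \emph{would move if it were sampled}. This
splits the objective into a smooth minorant and a nonnegative separable remainder. For the
minorant, Hydra takes an ordinary gradient step on the sampled coordinates. In the remainder,
it sets the sampled terms to zero. Both parts therefore contract, and so does their sum.

\textbf{Outline.} Sections~\ref{sec:problem} and~\ref{sec:method} recall the problem and the
method. The whole proof is in Section~\ref{sec:rate}. Section~\ref{sec:discussion} draws a
consequence for longer steps and compares the proof with earlier ones, and
Section~\ref{sec:ext} treats other samplings.

\section{The problem}\label{sec:problem}

The task is to minimize
\[
L(x) := f(x)+R(x), \qquad x\in\R^d .
\]
We write $L^*$ for the optimal value, $x^i$ for the coordinates of $x$, and $e_i$ for the
unit coordinate vectors.

\paragraph{Loss function $f$.} The loss is differentiable. There are a positive definite
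matrix $\bM$ and a constant $\mu_f\ge0$ such that, for all $x,u\in\R^d$,
\begin{equation}\label{eq:f}
\tfrac{\mu_f}{2}\|u\|^2 \;\le\; f(x+u)-f(x)-f'(x)^Tu \;\le\; \tfrac12u^T\bM u .
\end{equation}
Throughout, $\bD$ is the diagonal part of $\bM$ and $\|u\|^2:=u^T\bD u$. This is the norm
denoted by $\|\cdot\|_{\bM}$ in \citep{Hydra}. Taking $u=e_1$ in \eqref{eq:f} shows that
$\mu_f\le1$.

\paragraph{Regularizer $R$.} The regularizer is a sum $R(x)=\sum_iR_i(x^i)$ of proper closed
convex functions $R_i:\R\to\R\cup\{+\infty\}$. It has convexity parameter $\mu_R\ge0$: for
all $y,z\in\R^d$ and $\xi\in\partial R(z)$,
\begin{equation}\label{eq:R}
R(y)\;\ge\;R(z)+\xi^T(y-z)+\tfrac{\mu_R}{2}\|y-z\|^2 .
\end{equation}

\section{Distributed coordinate descent}\label{sec:method}

The coordinates are divided among $c$ nodes, node $l$ holding a set $\cP_l$ of $s=d/c$
coordinates. The parameters of Hydra are an integer $1\le\tau\le s$ and a number $\beta>0$.
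For a set $S$ of coordinates, let $u^S:=\sum_{i\in S}u^ie_i$. The iteration from $x=x_k$ is
as follows.

\textbf{Step 1.} Each node $l$ draws a uniformly random $\tau$-element subset of $\cP_l$,
independently of the other nodes and of the past. Let $\hS$ be the union of these subsets.

\textbf{Step 2.} The update of coordinate $i$ is
\begin{equation}\label{eq:h}
h^i:=\arg\min_{t\in\R}\Big\{f_i'(x)\,t+\tfrac{\beta\bM_{ii}}{2}t^2+R_i(x^i+t)\Big\}.
\end{equation}

\textbf{Step 3.} The next iterate is $x_{k+1}:=x+h^{\hS}$.

\medskip
The method computes $h^i$ only for $i\in\hS$, but \eqref{eq:h} defines it for every $i$. The
resulting vector $h$ does not depend on $\hS$. The optimality conditions of the $d$ problems
\eqref{eq:h} read
\begin{equation}\label{eq:opt}
\xi:=-f'(x)-\beta\bD h\;\in\;\partial R(x+h).
\end{equation}

\section{Convergence rate analysis}\label{sec:rate}

\emph{Notation:} We write $\preceq$ for the positive semidefinite order, and $\bB$ for the
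matrix obtained from $\bM$ by zeroing the entries $\bM_{ij}$ with $i$ and $j$ on different
nodes. Put
\[
p:=\frac{\tau}{s}=\frac{c\tau}{d},\qquad q:=\frac{\tau-1}{\max\{1,s-1\}},
\qquad\text{so that}\quad 0\le q\le p\le1 .
\]

\subsection{The quantities $\sigma$, $\sigma'$ and the stepsize parameter $\beta^*$}

Let $\sigma$ and $\sigma'$ be the smallest numbers for which
\begin{equation}\label{eq:sigma}
\bM\preceq\sigma\bD,\qquad \bM\preceq\sigma'\bB .
\end{equation}
\citet{Hydra} define the same numbers in the rescaled variable $\bD^{1/2}u$; the present form
is that of \citet{Hydra2}. The stepsize threshold of Hydra is
\begin{equation}\label{eq:beta}
\beta^*:=1+q(\sigma-1)+(p-q)\frac{\sigma'-1}{\sigma'}\,\sigma .
\end{equation}
The diagonal entries in \eqref{eq:sigma} give $\sigma,\sigma'\ge1$, and hence $\beta^*\ge1$.

\subsection{Separable approximation}

The following inequality is Lemma~4 of \citep{Hydra}. It is obtained by using each relation
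in \eqref{eq:sigma} once.

\begin{lemma}\label{lem:eso}
For every $u\in\R^d$ we have $\E[(u^{\hS})^T\bM u^{\hS}]\le p\beta^*\|u\|^2$.
\end{lemma}

\begin{proof}
A coordinate is sampled with probability $p$. Given that it is, another coordinate is sampled
with probability $q$ if it lies on the same node, and $p$ otherwise. So the expectation is
$p\,u^T\bG u$, where $\bG:=\bD+q(\bB-\bD)+p(\bM-\bB)$. The coefficient of $\bB$ is
$q-p\le0$. Using $\bB\succeq\bM/\sigma'$ and then $\bM\preceq\sigma\bD$, we get
\[
\bG\;\preceq\;(1-q)\bD+\Big(q+(p-q)\frac{\sigma'-1}{\sigma'}\Big)\bM\;\preceq\;\beta^*\bD .
\qedhere
\]
\end{proof}

\subsection{The linear rate of Hydra}

\begin{theorem}[\citealp{Hydra}]\label{thm:main}
Suppose that $\mu_f+\mu_R>0$ and $\beta\ge\beta^*$. Let $x_0\in\R^d$, $0<\rho<1$ and
$0<\epsilon<L(x_0)-L^*$. For every integer
\begin{equation}\label{eq:T}
T\;\ge\;\frac{d}{c\tau}\times\frac{\beta+\mu_R}{\mu_f+\mu_R}\times
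\log\Big(\frac{L(x_0)-L^*}{\epsilon\rho}\Big),
\end{equation}
the iterates of Hydra satisfy $\Prob(L(x_T)-L^*\le\epsilon)\ge1-\rho$.
\end{theorem}

\begin{proof}
Put $b:=\beta+\mu_R$, $\mu:=\mu_f+\mu_R$ and $\theta:=\mu/b$. Since $\mu_f\le1\le\beta$, we
have $0<\theta\le1$. Condition \eqref{eq:T} forces $L(x_0)<\infty$, and the updates keep $L$
finite.

Fix the current iterate $x$. With $h$ and $\xi$ as in \eqref{eq:h} and \eqref{eq:opt}, let
$z:=x+h$ and $x_+:=x+h^{\hS}$. Split the objective as $L=F+N$, where
\[
F(y):=f(y)+R(z)+\xi^T(y-z)+\tfrac{\mu_R}{2}\|y-z\|^2 .
\]
By \eqref{eq:R}, $F\le L$; that is, $N\ge0$.

\emph{The smooth part.} The function $F$ is $f$ plus a quadratic with Hessian $\mu_R\bD$, and
$F'(x)=f'(x)+\xi-\mu_R\bD h=-b\bD h$. Thus \eqref{eq:f} becomes
\begin{equation}\label{eq:F}
\tfrac{\mu}{2}\|u\|^2\;\le\;F(x+u)-F(x)+b\,h^T\bD u\;\le\;
\tfrac12u^T\bM u+\tfrac{\mu_R}{2}\|u\|^2 .
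\end{equation}
The left inequality, together with $L\ge F$, gives
\begin{equation}\label{eq:gap}
L^*\;\ge\;F(x)+\min_u\big\{\tfrac{\mu}{2}\|u\|^2-b\,h^T\bD u\big\}
\;=\;F(x)-\tfrac{b^2}{2\mu}\|h\|^2 .
\end{equation}
In the right inequality take $u=h^{\hS}$. Then $h^T\bD u=\|u\|^2$ has mean $p\|h\|^2$, and
$u^T\bM u$ has mean at most $p\beta\|h\|^2$ by Lemma~\ref{lem:eso}. Therefore
\begin{equation}\label{eq:smooth}
\E[F(x_+)]\;\le\;F(x)-\tfrac{pb}{2}\|h\|^2
\;\overset{\eqref{eq:gap}}{\le}\;F(x)-p\theta\,(F(x)-L^*).
\end{equation}

\emph{The remainder.} The loss cancels in $N=L-F$, leaving $N(y)=\sum_iN_i(y^i)$ with
$N_i(z^i)=0$. In passing from $x$ to $x_+$, each term becomes zero with probability $p$ and
is otherwise unchanged. Hence
\begin{equation}\label{eq:rest}
\E[N(x_+)]\;=\;(1-p)N(x)\;\le\;(1-p\theta)N(x).
\end{equation}

Adding \eqref{eq:smooth} and \eqref{eq:rest}, we obtain
\begin{equation}\label{eq:step}
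\E[L(x_+)]-L^*\;\le\;(1-p\theta)(L(x)-L^*).
\end{equation}
The splitting, which depends on $x$, no longer appears, so we may iterate. By Markov's
inequality and \eqref{eq:T},
\[
\Prob(L(x_T)-L^*>\epsilon)\;\le\;\frac{\E[L(x_T)]-L^*}{\epsilon}
\;\le\;e^{-p\theta T}\,\frac{L(x_0)-L^*}{\epsilon}\;\le\;\rho .
\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:discussion}

The proof of Theorem~\ref{thm:main} is complete. We now look at what else it shows and how it
relates to earlier arguments.

\subsection{Insights from the proof}

\paragraph{The constants.} The ratio $(\beta+\mu_R)/(\mu_f+\mu_R)$ in \eqref{eq:T} is the
usual one for a gradient method: $1/b$ is the stepsize applied to $F$, and $\mu$ is the
convexity parameter of $F$. Nonsmoothness costs nothing, because $N$ contracts by the factor
$1-p$ however badly conditioned the problem is.

\paragraph{Longer steps.} \citet{Hydra} report that values of $\beta$ below $\beta^*$ often
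work well. As for gradient descent, the proof tolerates steps of up to almost twice the safe
length. Convergence in such a range was established, by a different analysis, by \citet{SV}.

\begin{corollary}\label{cor:long}
Let $\mu>0$ and $b^*:=\beta^*+\mu_R$. For every $\beta>0$ with $2b>b^*$, inequality
\eqref{eq:step} holds with $\theta=\mu(2b-b^*)/b^2$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:eso} without replacing $\beta^*$ by $\beta$. The decrease in
\eqref{eq:smooth} is then $\frac p2(2b-b^*)\|h\|^2$, which is at least $p\theta(F(x)-L^*)$ by
\eqref{eq:gap}. From $(b-b^*)^2\ge0$ we get $\theta\le\mu/b^*\le1$, so \eqref{eq:rest} still
holds.
\end{proof}

For $\beta>\beta^*$ this improves on $\theta=\mu/b$. The bound is attained when $\bM$ is the
identity, $f(x)=\frac12\|x\|^2$ and $R(x)=\frac{\mu_R}{2}\|x\|^2$. Indeed, in that case
$b^*=\mu$ and each sampled coordinate is multiplied by $1-\mu/b$, so the expected objective
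is multiplied by $1-p+p(1-\mu/b)^2=1-p\theta$.

\subsection{Comparison with other proofs}

\paragraph{Minorant vs upper model.} The simplest earlier proof of Theorem~\ref{thm:main}
that we know is the one indicated in \citep{Hydra}, which follows \citep{UCDC,PCDM}. It
introduces the nonsmooth model
\[
H(u):=f(x)+f'(x)^Tu+\tfrac\beta2\|u\|^2+R(x+u)
\]
and shows that $\E[L(x_+)]\le(1-p)L(x)+pH(h)$. To estimate $H(h)$ it then
i) bounds it by the envelope $\min_y\{L(y)+\frac{\beta-\mu_f}{2}\|y-x\|^2\}$,
ii) restricts $y$ to the segment from $x$ to a minimizer $x_*$,
iii) applies the form of strong convexity that involves convex combinations, and
iv) chooses a point of the segment at which the distance terms cancel.
With $F$ in place of $H$, these four steps reduce to \eqref{eq:gap}, the minimum of an
explicit quadratic. There is no comparison point to choose, and strong convexity is used only
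in its defining form. The final appeal to Markov's inequality is the same.

\paragraph{Minorant vs distance potential.} The closest ingredients to ours are in
\citep{LuXiao} and \citep{TTR}, which also apply \eqref{eq:R} at $x+h$ with the subgradient
\eqref{eq:opt}. They evaluate it at $y=x_*$ and contract the potential
$L(x)-L^*+\frac b2\|x-x_*\|^2$. This yields the better factor $1-2p\mu/(b+\mu)$, but puts the
initial distance inside the logarithm. Their bound therefore does not contain \eqref{eq:T}.

\paragraph{Minorant vs proximal Polyak--\L{}ojasiewicz inequality.} \citet{KNS} and
\citet{CR} adapt Polyak's argument by replacing the squared gradient norm with a multiple of
$L(x)-H(h)$. A separate argument is then needed to deduce the resulting inequality from
strong convexity. We change the function instead, so that the ordinary gradient serves.

\paragraph{Origin of the ingredients.} Linearizing a convex function at its proximal point
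does not change the proximal step. This fact is classical. It underlies aggregation in bundle
methods \citep{HUL}, where the analogue of $N(x)$ is called the linearization error, and the
lower bounds that \citet{Nes13} derives from the composite gradient mapping. Inequalities
\eqref{eq:gap} and \eqref{eq:smooth} are Polyak's argument, much as it is used in
\citep{NSync}. What we have not seen elsewhere is the separate contraction \eqref{eq:rest} of
the remainder, which carries the smooth rate over to $L$ with no loss.

The inclusion probabilities in Lemma~\ref{lem:eso} are those computed in \citep{Hydra}; see
\citet{QR} for a general treatment. Our proof of the lemma only shortens that calculation.
Collecting the terms in $\bB$ first makes it unnecessary to bound three quadratic forms
separately.

\section{Extensions}\label{sec:ext}

The splitting works for any sampling with $p_i:=\Prob(i\in\hS)>0$, for instance on nodes of
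unequal size. Suppose that $\mu>0$, that
\[
\E[(u^{\hS})^T\bM u^{\hS}]\le\sum_ip_i\beta_i\bM_{ii}(u^i)^2\qquad\text{for all }u\in\R^d,
\]
and that coordinate $i$ uses $\beta_i$ in \eqref{eq:h}. Put $b_i:=\beta_i+\mu_R$ and
$\gamma:=\min_ip_i\mu/b_i$. Now $F_i'(x)=-b_i\bM_{ii}h^i$, so the two estimates for the
smooth part become
\[
F(x)-\E[F(x_+)]\;\ge\;\sum_i\frac{p_ib_i}{2}\bM_{ii}(h^i)^2
\;\ge\;\gamma\sum_i\frac{b_i^2}{2\mu}\bM_{ii}(h^i)^2\;\ge\;\gamma\,(F(x)-L^*).
\]
Taking $u=e_i$ shows that $\beta_i\ge1$, whence $\gamma\le p_i$. Moreover,
$N_i(t)=N(z+(t-z^i)e_i)\ge0$, and so
$\E[N(x_+)]=\sum_i(1-p_i)N_i(x^i)\le(1-\gamma)N(x)$. Thus \eqref{eq:step} holds with $\gamma$
in place of $p\theta$. For $R=0$ this is the rate obtained in \citep{NSync}.

\end{document}
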